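# What Coherent States Certify: Sharp Cost Relations and (No-)Free-Lunch Theorems for Continuous Variable Compiling

Claude

*Autonomous unpublished manuscript*

## Abstract

A continuous variable (CV) compilation can be scored on a two-mode squeezed state or on an ensemble of coherent states. In finite dimensions the corresponding costs are proportional. Here we determine how the CV costs are related. For unitary errors they agree up to the sharp factor $\cosh 2r$, where $r$ is the two-mode squeezing, on any number of modes. For noisy circuits no linear relation holds, whatever ensemble is used. If every coherent state is reproduced with infidelity at most $\epsilon$, the largest possible infidelity on a two-mode squeezed state with $E$ photons per register is $(1+o(1))E\epsilon\ln^2(1/E\epsilon)$. An intensity dependent photon loss attains this value. It follows that certifying a compilation to error $\delta$ with coherent states takes asymptotically $E\ln^2(1/\delta)$ times as many shots as the entangled test, even with adaptive probes and collective measurements. We also find the optimal shot count under an energy cap and the sharp rates for arbitrary inputs of bounded energy, and we show that unentangled squeezed probes remove the overhead.

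## I. Introduction

Variational compiling trains a circuit $V$ to imitate a target unitary $U$ by minimizing the probability that the echo $V^\dagger U$ disturbs a probe. For qubits, the probe may be half of a Bell state or a Haar random state, and the two costs differ by a known factor [1, 2]. A small value of either cost therefore certifies a small value of the other.

Volkoff, Holmes and Sornborger [3] carried both choices over to CV systems. Their Loschmidt Echo Two-Mode Squeezed State (LE-TMSS) cost uses one entangled probe, and their Averaged Coherent State (ACS) cost uses only laser light. They note that the two costs are no longer equivalent. They also stress that their No-Free-Lunch (NFL) theorems count distinct training states, and not the copies consumed.

In this paper we ask how large the LE-TMSS cost can be when the ACS cost is small, if the coherent states are chosen as well as possible. Equivalently, how many shots does the entangled probe save?

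The answer depends on whether the echo is unitary. If it is, the saving is a factor fixed by the energy per mode. If it is not, the saving is proportional to the total energy and diverges as the squared logarithm of the required accuracy. We obtain the exact leading constant in both cases. No Gaussianity is assumed of the target, the ansatz or the noise.

Section II defines the costs and reviews earlier work. Section III proves the relations between them. Section IV converts these relations into NFL theorems for the number of shots, and Section V discusses their scope.

## II. Background

### A. Cost functions

Let $\mathcal E$ be the $m$-mode channel realized by the echo. Without noise it is conjugation by $V^\dagger U$, but we allow any completely positive trace preserving map. We use the same echo in both costs.

Let $N=\sum_j a_j^\dagger a_j$, and let $\Psi$ be the product of $m$ two-mode squeezed states with parameter $r>0$. Put
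$$n=\sinh^2 r,\qquad E=mn .$$
The marginal of $\Psi$ is the thermal state $\rho_n=\int|\alpha\rangle\langle\alpha|\,d\gamma(\alpha)$, where $\gamma$ has density $(\pi n)^{-m}e^{-|\alpha|^2/n}$ on $\mathbb C^m$. The LE-TMSS cost is
$$C_{\rm LE}=1-F_e(\rho_n,\mathcal E),$$
where the entanglement fidelity $F_e(\rho,\mathcal E)$ is the probability that $\mathcal E$ leaves a purification of $\rho$ unchanged. The ACS cost of a probability measure $\mu$ is
$$C_\mu=\int c(\alpha)\,d\mu(\alpha),\qquad c(\alpha)=1-\langle\alpha|\mathcal E(|\alpha\rangle\langle\alpha|)|\alpha\rangle .$$
In Ref. [3], $\mu$ is supported below an energy cap, which we denote by $\Lambda$.

### B. Earlier work

In dimension $d$, the entanglement infidelity is $(d+1)/d$ times the Haar average infidelity [1]. The proof rests on the 2-design property, which Gaussian states lack [4]. For other finite dimensional probe sets, Mayer and Knill [5] bound the process fidelity and find both linear and square root dependence on the probe errors. Refs. [6, 7] study the resulting cost of gate certification, and Refs. [8] compare input ensembles when both circuits are unitary.

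For CV systems, $C_\gamma\le C_{\rm LE}$ is an instance of Schumacher's inequality [9], and fidelities of Gaussian noise channels are known explicitly [10]. Bai and Chiribella [11] showed that $C_\gamma$ can be measured using a TMSS, and Refs. [12] give witnesses for average coherent state fidelities. We need the opposite inference, from coherent states to the TMSS.

The closest work in that direction is by Pereira, Zhuang and Banchi [13]. They prove that two channels which nearly agree on low energy coherent states nearly agree on all states of bounded energy. Their general bound converges only logarithmically in the training error. It covers nonunitary targets and fixed probe energies, which ours do not. For unitary targets and sufficiently bright probes, we obtain the optimal rates.

## III. Relations between the costs

### A. The symbol of the echo

Let $Y:\mathcal H\to\mathcal H\otimes\mathcal K$ be a Stinespring isometry for $\mathcal E$. Our main tool is its $\mathcal K$-valued coherent state symbol
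$$f(\alpha)=(\langle\alpha|\otimes 1)\,Y|\alpha\rangle .$$
This function is smooth with bounded derivatives, and $\|f\|^2=1-c$. Since $(\langle\Psi|\otimes1)Y\Psi=\mathbb E_\gamma f$,
$$C_{\rm LE}=1-\|\mathbb E_\gamma f\|^2=C_\gamma+\operatorname{Var}_\gamma f. \tag{1}$$

Write $\partial_j,\bar\partial_j$ for the derivatives in $\alpha_j,\bar\alpha_j$, and set $J=\alpha\cdot\partial-\bar\alpha\cdot\bar\partial$. The first part of the next lemma is a vector form of a familiar estimate for Berezin symbols [14].

**Lemma 1.** *For every channel,*
$$\|\bar\partial f\|^2:=\sum_j\|\bar\partial_jf\|^2\le c,\qquad |\langle f,Jf\rangle|\le2|\alpha|\sqrt c .$$
*If $\mathcal E$ is unital, then also $\|\partial f\|^2\le c$.*

*Proof.* The vectors $|\alpha\rangle$ and $|\alpha;j\rangle=(a_j^\dagger-\bar\alpha_j)|\alpha\rangle$ are orthonormal. Differentiating $f=e^{-|\alpha|^2}\langle0|e^{\bar\alpha\cdot a}Ye^{\alpha\cdot a^\dagger}|0\rangle$ gives
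$$\bar\partial_jf=\langle\alpha;j|Y|\alpha\rangle,\qquad \partial_jf=\langle\alpha|Y|\alpha;j\rangle .$$
Bessel's inequality gives $\|f\|^2+\|\bar\partial f\|^2\le1$. In the unital case we likewise have $\|f\|^2+\|\partial f\|^2\le\langle\alpha|\mathcal E(1)|\alpha\rangle=1$.

The first bound implies $|\langle f,\bar\alpha\cdot\bar\partial f\rangle|\le|\alpha|\sqrt c$. Next let $\Pi=|\alpha\rangle\langle\alpha|\otimes1$ and $|\chi\rangle=\sum_j\alpha_j|\alpha;j\rangle$. Since $Y|\chi\rangle\perp Y|\alpha\rangle$,
$$\langle f,\alpha\cdot\partial f\rangle=\langle\alpha|Y^\dagger\Pi Y|\chi\rangle=-\langle\alpha|Y^\dagger(1-\Pi)Y|\chi\rangle .$$
The last expression has modulus at most $\sqrt c\,|\alpha|$. ∎

### B. Coherent states of matched energy

We first use the ensemble $\gamma$, which sends the same average state through the circuit as the TMSS does.

**Theorem 1.** *For every channel,*
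$$C_\gamma\le C_{\rm LE}\le\cosh(2r)\,C_\gamma+2\sqrt{E\,C_\gamma}. \tag{2}$$
*For unital channels, and in particular for unitaries,*
$$C_{\rm LE}\le\cosh(2r)\,C_\gamma . \tag{3}$$
*The coefficients $2\sqrt E$ in (2) and $\cosh 2r$ in (3) are optimal for every $m$ and $r$.*

*Proof.* The Gaussian Poincaré inequality [15] states that $\operatorname{Var}F\le\sigma^2\,\mathbb E|\nabla F|^2$ for independent real Gaussian coordinates of variance $\sigma^2$. Applied to each component of $f$, it gives
$$\operatorname{Var}_\gamma f\le n\,\mathbb E_\gamma\big(\|\partial f\|^2+\|\bar\partial f\|^2\big).$$
As $1+2n=\cosh2r$, Eq. (1) and Lemma 1 prove (3).

For a general channel, integrate $\mathbb E_\gamma\|\partial f\|^2$ and $\mathbb E_\gamma\|\bar\partial f\|^2$ by parts. The second derivatives cancel in the difference, leaving
$$n\,\mathbb E_\gamma\big(\|\partial f\|^2-\|\bar\partial f\|^2\big)=\mathbb E_\gamma\langle f,Jf\rangle\le2\sqrt{E\,C_\gamma}.$$
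This proves (2).

A displacement by $z$ has $c\equiv1-e^{-|z|^2}$ and $C_{\rm LE}=1-e^{-\cosh(2r)|z|^2}$. Pure loss with amplitude transmissivity $1-t$ has
$$c(\alpha)=1-e^{-t^2|\alpha|^2},\qquad C_{\rm LE}=1-(1+nt)^{-2m}, \tag{4}$$
so $C_\gamma\sim Et^2$ and $C_{\rm LE}\sim2Et$. Letting $z\to0$ and $t\to0$ proves optimality. ∎

Thus in noiseless compiling the two costs are comparable throughout the landscape, uniformly in the number of modes. The theorem also applies to the local costs of Ref. [3]. With the ensemble $\gamma$, these are averages of the two costs over the same $m$ single-mode channels. Equation (2) and concavity give
$$C^{(L)}_{\rm LE}\le\cosh(2r)\,C^{(L)}_\gamma+2\sinh(r)\sqrt{C^{(L)}_\gamma}.$$

### C. The best coherent state ensemble

The square root in (2) is caused by loss, which by (4) is easier to see with brighter light. One might therefore expect a suitable bright ensemble to restore a linear relation. The next theorem shows that none does, and identifies an asymptotically optimal one. From now on we assume $E\ge1$.

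For $S>0$ put $\Lambda=E\sinh^2S$. Let $\gamma_\Lambda$ be $\gamma$ conditioned on $|\alpha|^2\le\Lambda$. Let $\nu_S$ be the law of $\alpha=\sqrt E\sinh(s)\,\omega$, where $s$ is uniform on $[0,S]$ and $\omega$ is uniform on the unit sphere. Define
$$\mu_S=\frac{\gamma_\Lambda+S\,\nu_S}{1+S}.$$
Between $E$ and $\Lambda$, this ensemble is roughly uniform in the logarithm of the intensity.

**Theorem 2.** *Every channel satisfies*
$$\sqrt{C_{\rm LE}}\le2(S+2)\sqrt{E\,C_{\mu_S}}+\frac3{\sinh S}. \tag{5}$$
*Moreover, as $E\epsilon\to0$, uniformly in $m$ and $E\ge1$,*
$$\sup\big\{C_{\rm LE}:\ c(\alpha)\le\epsilon\text{ for all }\alpha\in\mathbb C^m\big\}=(1+o(1))\,E\epsilon\,\ln^2\frac1{E\epsilon}. \tag{6}$$

The upper bound comes from the fact that $f$ is bounded and, by Lemma 1, nearly holomorphic. It is classical that a bound on $\bar\partial f$ gives Lipschitz continuity only up to a logarithm, the standard example being $z\ln|z|^2$ [16]. We need an averaged, dimension independent form of this estimate, and a physical channel that saturates it.

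Let $\bar c(u)$ be the mean of $c$ on the sphere $|\alpha|^2=u$, and let $\tau=\gamma(|\alpha|^2>\Lambda)$.

**Lemma 2.** *Every channel satisfies*
$$\sqrt{C_{\rm LE}}\le2\sqrt\tau+b\sqrt{E/\Lambda}+\sqrt{C_{\gamma_\Lambda}+4ES(S+3)\,C_{\nu_S}}\,, \tag{7}$$
*for some $b\in[0,1]$ with*
$$b^2\le2\sqrt{\Lambda\,\bar c(\Lambda)}+\int_0^\Lambda\bar c(v)\,dv. \tag{8}$$

*Proof.* Write $\alpha=\sqrt u\,\omega$, and take all norms in $L^2$ of the normalized measure on $\omega$. Decompose $f=\sum_{k\in\mathbb Z}f_k$ into orthogonal Fourier components under $\omega\mapsto e^{i\phi}\omega$, so that $Jf_k=kf_k$. Since $\alpha\cdot\partial+\bar\alpha\cdot\bar\partial=2u\partial_u$, the function $G=\bar\alpha\cdot\bar\partial f$ obeys
$$G_k=(u\partial_u-k/2)f_k,\qquad\|G(u)\|^2\le u\,\bar c(u).$$
Integrate inward from $\Lambda$ for positive $k$, and outward from $0$ otherwise. For $0<u\le\Lambda$,
$$f_k(u)=\Big(\frac u\Lambda\Big)^{k/2}f_k(\Lambda)-\int_u^\Lambda\Big(\frac uv\Big)^{k/2}G_k(v)\frac{dv}v\qquad(k\ge1),$$
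$$f_k(u)=\delta_{k0}f(0)+\int_0^u\Big(\frac vu\Big)^{|k|/2}G_k(v)\frac{dv}v\qquad(k\le0). \tag{9}$$
Let $f_+=\sum_{k\ge1}f_k$, $f_-=f-f_+$ and $b=\|f_+(\Lambda)\|\le1$. Minkowski's inequality gives
$$\|f_+(u)\|\le b\sqrt{u/\Lambda}+A(u),\qquad\|f_-(u)-f(0)\|\le B(u),$$
where
$$A(u)=\sqrt u\int_u^\Lambda\sqrt{\bar c(v)}\,\frac{dv}v,\qquad B(u)=\int_0^u\sqrt{\bar c(v)}\,\frac{dv}{\sqrt v}.$$

Substitute $v=E\sinh^2s$ and $u=E\sinh^2\sigma$, and put $I=\int_0^S\bar c\,ds=S\,C_{\nu_S}$. By Cauchy–Schwarz,
$$A^2\le4uI\int_\sigma^S\coth^2s\,ds\le4uI(S+\coth\sigma),$$
$$B^2\le4EI\int_0^\sigma\cosh^2s\,ds\le4uI\coth\sigma .$$
Since $u\coth\sigma=\sqrt{u(u+E)}\le u+E/2$, we get $A^2+B^2\le4I[(S+2)u+E]$.

By (1), $C_{\rm LE}\le\mathbb E_\gamma D(u)^2$, where $D(u)^2=\bar c(u)+\|f(u)-f(0)\|^2$. This is the spherical mean of $\|Y|\alpha\rangle-|\alpha\rangle\otimes f(0)\|^2$, so $D\le2$ everywhere. For $u\le\Lambda$ we have shown
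$$D(u)\le b\sqrt{u/\Lambda}+\sqrt{\bar c(u)+4I[(S+2)u+E]}.$$
The triangle inequality in $L^2(\gamma)$, with $\mathbb E_\gamma u=E$, proves (7).

Finally, on the sphere $u=\Lambda$,
$$b^2\le\sum_{k\ge1}k\|f_k\|^2=\langle f,Jf\rangle+\sum_{k<0}|k|\,\|f_k\|^2 .$$
Lemma 1 bounds the first term by $2\sqrt{\Lambda\bar c(\Lambda)}$. Cauchy–Schwarz in (9) gives $|k|\|f_k(\Lambda)\|^2\le\int_0^\Lambda\|G_k\|^2dv/v$. Summing over $k<0$ proves (8). ∎

The saturating channel removes at most one photon, at a rate that fades as the intensity grows. Choose an integer $L\ge1$ and $\kappa>0$ with $\kappa^2L\le1$. Set
$$h(l)=\kappa\sum_{l<i\le L}\frac1i,\qquad w(l)=l\,h(l)^2,\qquad g(l)=\sqrt{1-w(l)} .$$
With $\ln_+=\max(\ln,0)$, for $l\ge1$ we have
$$\kappa\ln_+\frac{L+1}{l+1}\le h(l)\le\kappa\ln_+\frac Ll .$$
Hence $w\le4e^{-2}\kappa^2L<3/4$. The Kraus operators
$$K_0=g(N),\qquad K_j=a_j\,h(N)\quad(j=1,\dots,m)$$
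therefore define a channel, which we call *harmonic loss*.

**Lemma 3.** *Harmonic loss satisfies*
$$\sup_\alpha c(\alpha)\le\kappa^2(1+13\kappa^2L),\qquad C_{\rm LE}\ge\kappa^2E\,\ln_+^2\frac{L+1}{4E}.$$

*Proof.* Let $P$ be a Poisson variable with mean $u=|\alpha|^2$. Since $K_j|\alpha\rangle=\alpha_jh(N+1)|\alpha\rangle$,
$$c(\alpha)=\operatorname{Var}g(P)+u\operatorname{Var}h(P+1).$$
Write $\Delta F(l)=F(l)-F(l-1)$. The Poisson Poincaré inequality [15] states that $\operatorname{Var}F(P)\le u\,\mathbb E[\Delta F(P+1)^2]$. Together with $u\,\mathbb EF(P+1)=\mathbb E[PF(P)]$, it gives
$$c(\alpha)\le\mathbb E\big[P\,\Delta g(P)^2\big]+\mathbb E\big[P(P-1)\,\Delta h(P)^2\big].$$

Both differences vanish for $l>L$. For $1\le l\le L$ we have $\Delta h(l)=-\kappa/l$, so the second term is at most $\kappa^2$. Also
$$\Delta w(l)=h(l)^2-\frac{l-1}l\,\kappa\Big(2h(l)+\frac\kappa l\Big).$$
Put $y=\ln(L/l)$. Since $g\ge1/2$,
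$$|\Delta g|\le|\Delta w|\le(h+\kappa)^2\le\kappa^2(1+y)^2 .$$
Hence $l\,\Delta g(l)^2\le\kappa^4L\,e^{-y}(1+y)^4\le13\kappa^4L$, which proves the first claim.

For the second, $\operatorname{Tr}\rho_nK_j=0$ when $j\ge1$, so
$$C_{\rm LE}=1-(\operatorname{Tr}\rho_ng(N))^2\ge\operatorname{Tr}\rho_nw(N)\ge\kappa^2\operatorname{Tr}\Big[\rho_nN\ln_+^2\frac{L+1}{N+1}\Big].$$
The function $x\mapsto\ln_+^2((L+1)/x)$ is convex. In the state $\rho_nN/E$, the mean of $N+1$ is $E+n+2\le4E$. Jensen's inequality finishes the proof. ∎

*Proof of Theorem 2.* In (7) use $b\le1$ and Markov's inequality $\tau\le E/\Lambda=\sinh^{-2}S$. The expression under the last root is at most
$$4E(S+3)(S+1)\,C_{\mu_S}\le4E(S+2)^2\,C_{\mu_S}.$$
This proves (5).

If $c\le\epsilon$ everywhere and $E\epsilon\le1/4$, take $e^{-2S}=E\epsilon$ in (5) to obtain
$$C_{\rm LE}\le E\epsilon\Big(\ln\frac1{E\epsilon}+12\Big)^2 .$$
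Conversely, let $\theta=1/\ln(1/E\epsilon)$, $L=\lfloor\theta/\epsilon\rfloor$ and $\kappa^2=\epsilon/(1+13\theta)$. By Lemma 3, harmonic loss then has $c\le\epsilon$ everywhere and
$$C_{\rm LE}\ge\frac{E\epsilon}{1+13\theta}\ln_+^2\frac\theta{4E\epsilon}.$$
These two bounds give (6). ∎

The mechanism is as follows. Removing a photon does not alter a coherent state, so at leading order a coherent probe detects only how the loss amplitude changes with intensity. Harmonic loss changes this amplitude by about $\sqrt\epsilon$ on each of about $\ln(1/\epsilon)$ scales of intensity. A coherent probe sees one of these changes, whereas the entangled probe is affected by their sum.

### D. Arbitrary inputs of bounded energy

Let $W_m(\epsilon)$ be the supremum of $1-F_e(\rho,\mathcal E)$ over all states with $\operatorname{Tr}\rho N\le E$ and all channels with $c\le\epsilon$ everywhere.

**Theorem 3.** *For fixed $E\ge1$ and fixed $m$, as $\epsilon\to0$,*
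$$W_1(\epsilon)=(1+o(1))\,E\epsilon\ln^2(1/\epsilon),\qquad W_m(\epsilon)=\Theta(\epsilon^{1/m})\quad(m\ge2).$$

The proof is in Appendix A. On one mode, no input is asymptotically more fragile than the TMSS. For example, a device that transmits every coherent state with infidelity at most $\epsilon$ can lose a single photon with probability $h(1)^2\sim\epsilon\ln^2(1/\epsilon)$, and this is the worst case. On two or more modes the worst input is much more fragile, even under unitary errors.

## IV. (No-)Free-Lunch theorems for the number of shots

### A. Coherent state probes

A *coherent state test* uses $\mathcal E$ at most $M$ times. Each input is a coherent state whose amplitude is chosen classically, possibly as a function of earlier results. The outputs may be stored and measured jointly. The test must always accept the identity channel. It must accept any channel with $C_{\rm LE}\ge\delta$ with probability at most $\beta\le1/2$.

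For comparison, repeating the LE-TMSS circuit meets these requirements with $\lceil M_0\rceil$ shots, where
$$M_0=\delta^{-1}\ln(1/\beta).$$

**Theorem 4.** *Let $M$ be the least number of shots of a coherent state test. The following hold as $\delta\to0$, uniformly in $m$, $E\ge1$ and $\beta$.*

*(a) For arbitrary channels, $M=(1+o(1))\,E\ln^2(1/\delta)\,M_0$.*

*(b) If $\mathcal E$ is promised to be unitary, $M=(1+o(1))\cosh(2r)\,M_0$.*

*(c) If $\mathcal E$ is arbitrary and the probes obey a cap $|\alpha|^2\le\Lambda$ with $\tau\le\delta/16$, then, with absolute constants,*
$$M=\Theta\Big(E\ln^2\frac1\delta+\frac{E^2}{\Lambda\delta}\Big)M_0 .$$

*Proof. Lower bounds.* The reduction to a fixed pair of states is standard for classically labelled inputs [7, 17]. We give a direct version.

Fix a channel with $C_{\rm LE}\ge\delta$ and with $c\le\epsilon<1$ on all allowed probes. Let $\phi_0,\phi_1$ be qubit states with overlap $\sqrt{1-\epsilon}$. The vectors $|\alpha\rangle\otimes f/\|f\|$ and $Y|\alpha\rangle$ purify the ideal and faulty outputs. Their overlap is $\|f\|\ge\sqrt{1-\epsilon}$. After tensoring with suitable auxiliary states, they are the images of $\phi_0,\phi_1$ under a single isometry, which depends on $\alpha$.

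The whole test can thus be simulated by a measurement on $\phi_0^{\otimes M}$ or $\phi_1^{\otimes M}$. Since it always accepts the first, it accepts the second with probability at least $(1-\epsilon)^M$. Therefore
$$M\ge\frac{\ln(1/\beta)}{-\ln(1-\epsilon)}.$$

For (a), Eq. (6) supplies such a channel with $\epsilon=(1+o(1))\,\delta/(E\ln^2(1/\delta))$. For (b), use a displacement with $|z|^2=-\ln(1-\delta)/\cosh2r$. For the second term in (c), use pure loss with $t=\delta/E$. By (4), it has $C_{\rm LE}\ge1-(1+\delta)^{-2}\ge\delta$ for $\delta\le1/2$, and we may take $-\ln(1-\epsilon)=\Lambda\delta^2/E^2$.

*Upper bounds.* Draw $\alpha$ from $\mu$, apply $\mathcal E$ to $|\alpha\rangle$, displace back, and reject if any photon is detected. After $M$ independent rounds the acceptance probability is $(1-C_\mu)^M$. Part (b) then follows from (3).

For (a), take $e^S=\ln(1/\delta)/\sqrt\delta$. If $C_{\rm LE}\ge\delta$, Eq. (5) gives
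$$C_{\mu_S}\ge(1-o(1))\frac{\delta}{E\ln^2(1/\delta)} .$$

For (c), we may assume $\Lambda\le E/\delta$. Indeed $\mathbb E_\gamma|\alpha|^4\le2E^2$, so the cap $E/\delta$ has $\tau\le2\delta^2\le\delta/16$, and at that cap the first term in (c) already dominates. Thus $S=O(\ln(1/\delta))$. Let $\mu$ be the equal mixture of four isotropic measures: $\gamma_\Lambda$, $\nu_S$, the one with $|\alpha|^2=\Lambda$, and the one with $|\alpha|^2$ uniform on $[0,\Lambda]$. Each has cost at most $4C_\mu$, so (8) gives $b^2\le4\sqrt{\Lambda C_\mu}+4\Lambda C_\mu$. Since $2\sqrt\tau\le\sqrt\delta/2$, Eq. (7) shows that $C_{\rm LE}\ge\delta$ implies
$$\delta=O\Big(E\sqrt{C_\mu/\Lambda}+E\,C_\mu\ln^2(1/\delta)\Big).$$
Solving for $C_\mu$ proves (c). ∎

So an asymptotically optimal coherent state test is the ACS circuit of Ref. [3] run with the ensemble $\mu_S$. Adaptivity and quantum memory do not improve even the leading constant.

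Some condition on the cap is necessary in (c). On one mode, the unitary $1-2|L\rangle\langle L|$ has $C_\mu\le4\Lambda^L/L!$, while its LE-TMSS cost decays only geometrically in $L$. At a fixed cap, no positive power of the ACS cost controls the LE-TMSS cost.

### B. Unentangled squeezed probes

The overhead in Theorem 4(a) can be removed without entanglement. Choose $\xi>0$ with $e^{2\xi}\le2n+1$. Let $|\alpha,\pm\rangle$ be the displacement by $\alpha$ of $m$ squeezed vacua, all with squeezing parameter $\pm\xi$. For each sign there is a centered Gaussian law $\gamma_\pm$ under which these states average to $\rho_n$. Let $C_{\rm sq}$ be their mean infidelity when the sign is chosen uniformly.

**Theorem 5.** *Every channel on any number of modes satisfies*
$$C_{\rm LE}\le\frac{\sinh^2r}{\sinh^2\xi}\,C_{\rm sq}.$$

The proof is in Appendix B. Any fixed nonzero squeezing in this range therefore removes both the logarithm and the factor of $m$. Table I collects the shot counts.

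**Table I.** Shots needed to certify $C_{\rm LE}<\delta$, to leading order and in units of $M_0$.

| Probes | Errors | Shots |
|---|---|---|
| TMSS | arbitrary | at most $1$ |
| Squeezed product states | arbitrary | at most $\sinh^2r/\sinh^2\xi$ |
| Coherent states | unitary | $\cosh2r$ |
| Coherent states | arbitrary | $E\ln^2(1/\delta)$ |
| Coherent states, capped as in Theorem 4(c) | arbitrary | $\Theta\big(E\ln^2(1/\delta)+E^2/(\Lambda\delta)\big)$ |

## V. Discussion

We have found what replaces the proportionality between average and entanglement infidelity for the CV compiling costs. For noiseless circuits it survives as a two-sided linear bound. With noise it fails for every ensemble of coherent states, by a squared logarithm whose coefficient is the total energy of the TMSS register. Measured in shots, the free lunch offered by the TMSS is thus modest for unitary errors and unbounded for noisy ones. In the latter case its unbounded part is also available from single-mode squeezing.

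Our shot counts concern the certification of a given compilation, and do not bound the work of finding one. They assume a memoryless device and ideal preparation and detection. The error terms we obtain in (6) and Theorem 4(a) decay slowly, so the explicit inequalities (2), (5) and (7) should be used at laboratory accuracies.

Two questions remain open. One is the optimal shot count when the energy cap lies below the range of Theorem 4(c). The other is the analogue of (6) when the target is itself a noisy channel.

## Appendix A: Proof of Theorem 3

Implied constants here may depend on $m$ and $E$.

**A pointwise estimate.** For a unit vector $\omega$, the function $F(z)=f(z\omega)$ satisfies $\|F\|\le1$ and $\|\bar\partial F\|\le\sqrt\epsilon$. Put $R=\epsilon^{-1/2}$. For $|z|\le R$, the Cauchy–Pompeiu formula gives
$$F(z)-F(0)=\frac z{2\pi i}\oint_{|\zeta|=2R}\frac{F(\zeta)\,d\zeta}{\zeta(\zeta-z)}-\frac z\pi\int_{|\zeta|<2R}\frac{\bar\partial F(\zeta)\,d^2\zeta}{\zeta(\zeta-z)} .$$
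The boundary term has norm at most $\sqrt\epsilon\,|z|$. The kernel
$$\frac1{\zeta(\zeta-z)}-\frac{\mathbf 1_{|\zeta|>|z|}}{\zeta^2}$$
is integrable on $\mathbb C$, and by scaling its $L^1$ norm does not depend on $z\ne0$. Hence
$$f(z\omega)-f(0)=z\,\eta_\omega(|z|^2)+O(\sqrt\epsilon\,|z|),\qquad\|\eta_\omega(u)\|\le\sqrt\epsilon\,\ln\frac4{\epsilon u}, \tag{A1}$$
where $\eta_\omega(u)=-\pi^{-1}\int_{\sqrt u<|\zeta|<2R}\zeta^{-2}\,\bar\partial F\,d^2\zeta$.

**Upper bounds.** Let $\Phi$ purify $\rho$. Put $\psi(\alpha)=(\langle\alpha|\otimes1)\Phi$, $d\alpha=d^{2m}\alpha/\pi^m$ and $u=|\alpha|^2$. The map $\Phi\mapsto\psi$ is an isometry into $L^2(d\alpha)$, so its adjoint $\psi\mapsto\int|\alpha\rangle\otimes\psi(\alpha)\,d\alpha$ is a contraction. Also $\int u\|\psi\|^2d\alpha\le E+m$.

Let $T=Y-1\otimes f(0)$, so that $\|T\|\le2$. Since $1-F_e$ is the squared distance from $Y\Phi$ to the subspace $\Phi\otimes\mathcal K$, we have $1-F_e\le\|T\Phi\|^2$. The vector $T|\alpha\rangle$ differs from $|\alpha\rangle\otimes(f(\alpha)-f(0))$ by at most $\sqrt\epsilon$ in norm. Split the coherent state expansion of $\Phi$ at $u=\Lambda$, and apply Cauchy–Schwarz to this difference:
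$$\begin{aligned}\|T\Phi\|\le{}&2\sqrt{\frac{E+m}\Lambda}+\Big(\epsilon(E+m+1)\int_{u\le\Lambda}\frac{d\alpha}{1+u}\Big)^{1/2}\\&+\Big\|\int_{u\le\Lambda}|\alpha\rangle\otimes\psi(\alpha)\otimes(f(\alpha)-f(0))\,d\alpha\Big\|.\end{aligned}$$

For $m\ge2$, take $\Lambda=\epsilon^{-1/m}$. The integral in the second term is $O(\Lambda^{m-1})$, so the first two terms are $O(\epsilon^{1/(2m)})$. By (A1), $\|f-f(0)\|=O(\sqrt{\epsilon(1+u)}\,\ln(1/\epsilon))$ on the domain of integration. The third term is therefore $O(\sqrt\epsilon\,\ln(1/\epsilon))$, and $W_m=O(\epsilon^{1/m})$.

For $m=1$, take $\Lambda=1/\epsilon$ and $\omega=1$. The first two terms and the remainder in (A1) contribute $O(\sqrt{\epsilon\ln(1/\epsilon)})$. What is left is the operator $\int_{u\le\Lambda}\alpha\,|\alpha\rangle\langle\alpha|\otimes\eta_1(u)\,d\alpha$ applied to $\Phi$. It acts on Fock states as
$$|l\rangle\mapsto\sqrt l\,|l-1\rangle\otimes\int_0^\Lambda\eta_1(u)\frac{u^le^{-u}}{l!}\,du .$$
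By (A1) and $\int_0^1\ln(1/u)\,du=1$, the last integral has norm at most $\sqrt\epsilon\,(\ln(4/\epsilon)+1)$. The images of different Fock states are orthogonal, so
$$\|T\Phi\|\le(1+o(1))\sqrt{E\epsilon}\,\ln(1/\epsilon).$$

**Lower bounds.** For $m=1$, use Theorem 2. For $m\ge2$, consider the normalized single-mode state
$$\chi\propto\sum_{j,k=1}^Q|3(j+ik)\rangle .$$
The off-diagonal entries in each row of the Gram matrix of these coherent states have total modulus at most $\sum_{(j,k)\ne0}e^{-9(j^2+k^2)/2}<1/2$. The spectrum of that matrix therefore lies in $[1/2,3/2]$. It follows that
$$\|a\chi\|^2\le54Q^2,\qquad\sup_\alpha|\langle\alpha|\chi\rangle|^2=O(Q^{-2}).$$
Let $\phi=\chi^{\otimes m}$, and choose $Q^2=\Theta(\epsilon^{-1/m})$ so that $|\langle\alpha|\phi\rangle|^2\le\epsilon/4$ for all $\alpha$. The unitary $1-2|\phi\rangle\langle\phi|$ then has $c\le\epsilon$ everywhere.

Put $p=E/(54mQ^2)$ and $\rho=(1-p)|0\rangle\langle0|+p|\phi\rangle\langle\phi|$. This state has energy at most $E$, and $q=\langle\phi|\rho|\phi\rangle$ lies in $[p,p+\epsilon/4]$. For small $\epsilon$,
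$$1-F_e=4q(1-q)\ge2p=\Theta(\epsilon^{1/m}).\qquad∎$$

## Appendix B: Proof of Theorem 5

We bound a spectral gap, as is usual in gate verification [6], using second quantization [18].

For $\ell=\sum_j(x_ja_j+y_ja_j^\dagger)$, write $\ell(\alpha)=x\cdot\alpha+y\cdot\bar\alpha$. For either sign,
$$\|\ell\Psi\|^2=n|x|^2+(n+1)|y|^2=\mathbb E_{\gamma_\pm}|\ell(\alpha)|^2+\|\ell|0,\pm\rangle\|^2. \tag{B1}$$
Put $\lambda=\sinh^2\xi/n\le1$. Averaging over the sign cancels the cross terms, and gives
$$\tfrac12\sum_\pm\|\ell|0,\pm\rangle\|^2=|x|^2\sinh^2\xi+|y|^2\cosh^2\xi\ge\lambda\|\ell\Psi\|^2 .$$
Thus the maps $t_\pm:\ell\Psi\mapsto\ell(\alpha)\in L^2(\gamma_\pm)$ are contractions, with $\frac12\sum_\pm t_\pm^\dagger t_\pm\le1-\lambda$.

For bounded $K$ on the probed register, define $R_\pm(K\Psi)$ to be the function $\alpha\mapsto\langle\alpha,\pm|K|\alpha,\pm\rangle$. Its squared norm in $L^2(\gamma_\pm)$ is at most $\operatorname{Tr}\rho_nK^\dagger K=\|K\Psi\|^2$. Since $\Psi$ has full Schmidt rank, $R_\pm$ extends to a contraction on the space of all $2m$ modes.

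That space is the symmetric Fock space over $\{\ell\Psi\}$, with vacuum $\Psi$. By the Hermite expansion, $L^2(\gamma_\pm)$ is the symmetric Fock space over the linear functions. Write $\operatorname{Exp}(v)=\bigoplus_kv^{\otimes k}/\sqrt{k!}$. For Hermitian $\ell$, these identifications read
$$e^{i\ell}\Psi=e^{-\|\ell\Psi\|^2/2}\operatorname{Exp}(i\ell\Psi),\qquad e^{i\ell(\alpha)}=e^{-\mathbb E_{\gamma_\pm}[\ell(\alpha)^2]/2}\operatorname{Exp}(i\ell(\alpha)).$$
Since $\langle\alpha,\pm|e^{i\ell}|\alpha,\pm\rangle=e^{i\ell(\alpha)-\|\ell|0,\pm\rangle\|^2/2}$, Eq. (B1) gives
$$R_\pm\operatorname{Exp}(i\ell\Psi)=\operatorname{Exp}(i\,t_\pm\ell\Psi).$$
The vectors $e^{i\ell}\Psi$ span a dense subspace, so $R_\pm=\bigoplus_kt_\pm^{\otimes k}$. For $k\ge1$ we have $(t_\pm^\dagger t_\pm)^{\otimes k}\le t_\pm^\dagger t_\pm\otimes1$. Hence
$$\tfrac12\sum_\pm R_\pm^\dagger R_\pm\le1-\lambda+\lambda|\Psi\rangle\langle\Psi| .$$
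Evaluate this on $K\Psi$ and sum over the Kraus operators $K$ of $\mathcal E$. The result is $1-C_{\rm sq}\le1-\lambda C_{\rm LE}$. ∎
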